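\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bE}{\bar{E}}

\begin{document}

\title{Sharp Sparsity Limits for Non-Concave Penalized Likelihood in Linear Mixed-Effects Models with Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear mixed-effects models with many covariates are often fitted by maximizing one penalized likelihood over the fixed effects and the variance components together. Ghosh and Thoresen (2016) stated an oracle property for this estimator when the number $s$ of active covariates, out of $p$, satisfies $s^3\log p=o(n)$. We determine how far the condition on $s$ can be relaxed. We assume bounded groups, a linear covariance model and Gaussian covariates, with $s\to\infty$ and $s=o(n)$. The penalty may be any concave function, smooth away from zero. We study consistent local minimizers that have no false positives and whose active coefficients lie beyond the region where the penalty is strongly concave.

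When the covariates are independent across observations, there are two different limits. If the fixed effects have their oracle normal law, the estimated error variance is efficient if and only if $s=o(n^{1/2})$. If selection is consistent, the estimated random-effect covariance is efficient if and only if $s=o(n^{3/4})$. The second limit comes from a bias of exact order $(s/n)^2$, which is upward when there is a single random-effect variance. The SCAD penalty attains both limits under the usual signal condition. For the $L_1$ penalty and mildly concave penalties, the sufficiency of $s=o(n^{3/4})$ needs no lower bound on the signals.
\end{abstract}

\section{Introduction}\label{SEC:intro}

In the analysis of clustered data the variance components often matter as much as the regression coefficients, since they measure the heterogeneity between subjects or centers. When the covariates have been chosen from a large pool, one would like to know whether the usual inference for these components is still valid.

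Suppose that group $i=1,\ldots,N$ has $n_i$ observations, let $n=\sum_i n_i$, and consider the model
\begin{equation}\label{EQ:model}
y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N_q(0,\Psi_\theta),\quad \epsilon_i\sim N_{n_i}(0,\sigma^2I_{n_i}),
\end{equation}
with all $b_i$ and $\epsilon_i$ independent. The true coefficient vector $\beta_0\in\mathbb{R}^p$ has support $S$ of size $s$, and $p$ may be far larger than $n$. The variance parameter $\eta=(\sigma^2,\theta)$ has a fixed dimension $d$ and true value $\eta_0$.

Schelldorfer, B\"uhlmann and van de Geer (2011) estimated $\beta$ and $\eta$ together from an $L_1$-penalized likelihood. Fan and Li (2012) used concave penalties, but replaced the unknown covariance by a proxy matrix. Ghosh and Thoresen (2016) combined concave penalties with simultaneous estimation. Their Proposition 3.7 asserts that some local minimizer selects $S$, and that its estimates of both $\beta_S$ and $\eta$ have the oracle normal laws. It requires $s^3\log p=o(n)$ and signals of larger order than $s\sqrt{\log p/n}$. Later work estimates the variance components in a separate step. Li, Cai and Li (2022) use a quasi-likelihood, and Law and Ritov (2019) obtain a $\sqrt n$-normal estimator of a random-effect variance for arbitrary designs when $s\log p=o(\sqrt n)$.

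A barrier at $s\asymp\sqrt n$ is to be expected. Without a penalty, maximum likelihood ignores the degrees of freedom spent on the fixed effects; see Jiang (1996) for conditions for its asymptotic normality when their number grows. That theory leaves two questions open here. Shrinkage inflates the residuals, so a well-chosen penalty might compensate for the lost degrees of freedom. Also, the barrier need not be the same for all variance components.

In this paper we answer both questions for bounded groups and Gaussian covariates with a separable covariance. Our results concern consistent local minimizers without false positives whose active coefficients lie beyond the strongly concave part of the penalty. The last requirement is void for the $L_1$ penalty and is met by SCAD under the usual signal condition. The contributions are as follows.

First, we expand $\hat\eta$ with a remainder $o_P(n^{-1/2})$ over the whole range $s=o(n)$. The size of the estimation error of $\hat\beta$, whether it comes from noise, shrinkage or missed signals, moves $\hat\eta$ in one fixed direction only. Across that direction there is a second bias, proportional to the square of the degrees of freedom.

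Second, we deduce limits that no choice of penalty can move. Take covariates that are independent across observations. Then the oracle law of $\hat\beta$ and the efficiency of $\hat\sigma^2$ are compatible only if $s=o(n^{1/2})$. Consistent selection and the efficiency of $\hat\theta$ are compatible only if $s=o(n^{3/4})$. To our knowledge the exponent $3/4$ is new even for unpenalized maximum likelihood.

Third, we show that both limits are attained by SCAD, with signals of larger order than $\sqrt{\log p/n}$. In our setting, therefore, the sparsity condition for the full oracle property of Ghosh and Thoresen (2016) can be weakened to $s^2=o(n)$ and no further. Our covariates are more special than those in the papers cited above. This restricts the positive results, but it means that the barriers are present already for very well-behaved designs.

The proofs use Gaussian integration by parts for the residuals of penalized least squares. This technique is due to Bellec (2023) and Bellec and Shen (2022), and the underlying description of the residuals goes back to El Karoui et al.\ (2013). The closest result is that of Tan, Romon and Bellec (2022), who correct the residual covariance in multi-task regression with an error $O_P(n^{-1/2})$. In those works the loss is fixed. Here its weights are estimated from the same residuals, and the error has to be $o_P(n^{-1/2})$.

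Section \ref{SEC:MPLE} describes the penalties and the estimator, and Section \ref{SEC:theory} presents the main results. Section \ref{SEC:examples} works out some standard designs and Section \ref{SEC:conclusion} concludes. All proofs are collected in the Appendix.

\section{Penalized Likelihood Estimation in the Mixed Model}\label{SEC:MPLE}

\subsection{The Class of Penalty Functions}

By a penalty we mean a non-random, concave and non-decreasing function $P=P_n$ on $[0,\infty)$ that vanishes at zero and has a continuous derivative on $(0,\infty)$. These are conditions (P)(i)--(ii) of Ghosh and Thoresen (2016). The penalty may depend on $n$, $p$, $s$ and even on the true parameters. Examples are the $L_1$ penalty $P(t)=n\lambda t$ and the SCAD penalty of Fan and Li (2001), for which
\[
P'(t)=n\min\{\lambda,\ (a\lambda-t)_+/(a-1)\},\qquad a>2 .
\]

\subsection{The Maximum Penalized Likelihood Estimator}

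Stack the groups and write $y=X\beta_0+\xi$. We take $\Psi_\theta$ to be linear in $\theta$, which covers scalar, diagonal and unstructured matrices. The covariance of $\xi$ is then
\[
V(\eta)=\sum_{k=1}^d\eta_kG_k,\qquad G_1=I_n,
\]
with known symmetric block-diagonal matrices $G_k$. We use this formula for every $\eta\in\mathbb{R}^d$ and put $V_0=V(\eta_0)$. A maximum penalized likelihood estimator (MPLE) is a local minimizer, over $\beta\in\mathbb{R}^p$, $\sigma^2>0$ and $\Psi_\theta\succeq0$, of
\begin{equation}\label{EQ:Q}
Q(\beta,\eta)=\frac12\log|V(\eta)|+\frac12(y-X\beta)^TV(\eta)^{-1}(y-X\beta)+\sum_{j=1}^pP(|\beta_j|).
\end{equation}
From now on $X_j$ denotes the $j$-th column of $X$, and $X_S$ the columns in $S$. The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm.

\section{Theoretical Results: Bias and the Limits of the Oracle Property}\label{SEC:theory}

\subsection{Expansion of the Variance Component Estimates}

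For symmetric matrices let $\langle B,B'\rangle=\tr(V_0^{-1}BV_0^{-1}B')/(2n)$. The Fisher information for $\eta$ per observation is $\cI_n=(\langle G_k,G_l\rangle)_{k,l}$.

\bigskip\noindent\textbf{Assumptions on the model:}
\begin{itemize}
\item[(A1)] The $Z_i$ are non-random and $\max_k\|G_k\|=O(1)$, as holds for bounded $n_i$ and bounded $Z_i$. The parameter $\eta_0$ is fixed, with $\sigma_0^2>0$ and $\Psi_{\theta_0}$ positive definite.
\item[(A2)] $X=K^{1/2}\tilde X\Sigma^{1/2}$, where $\tilde X$ has independent $N(0,1)$ entries and is independent of $\xi$. The matrix $\Sigma$ has unit diagonal, and the eigenvalues of its $S\times S$ block $\Sigma_S$ are bounded away from $0$ and $\infty$. Further, $K=V(\kappa)\succeq0$ for a fixed vector $\kappa\ne0$.
\item[(A3)] $\cI_n\to\cI$, a positive definite matrix. If $V(w_n)$ is the $\langle\cdot,\cdot\rangle$-projection of $KV_0^{-1}K$ on the span of the $G_k$, then $w_n\to w$.
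\item[(A4)] $s\to\infty$ and $s=o(n)$.
\end{itemize}

The matrix $K$ is the covariance of a covariate across observations. Independent observations give $K=I_n$. In a model with a random intercept, (A2) also allows covariates that are exchangeable or constant within groups. The information about one fixed effect is
\[
J=\tr(KV_0^{-1}).
\]
It is of exact order $n$, because the eigenvalues of $KV_0^{-1}$ are non-negative and bounded and their squares sum to $2n\kappa^T\cI_n\kappa$.

Next we locate the strongly concave part of a penalty. We call a sequence $t_n\ge0$ a \emph{level} of $P$ if, for some fixed $\mu\in(0,1)$ and some $\omega_n=o(\sqrt{n/s})$,
\begin{equation}\label{EQ:level}
P'(t)-P'(t')\le\nu_n(t'-t)+\omega_n\quad\text{for } t_n<t<t',\qquad \nu_n=\mu J\lambda_{\min}(\Sigma_S).
\end{equation}
If $t_n=0$ we also require $P$ to be continuous at zero.

Every penalty has a level, since $P'$ decreases to a finite limit. Zero is a level of the $L_1$ penalty, and of SCAD when $a$ is a large enough constant. For any $a$, the number $a\lambda$ is a level of SCAD. Under Assumption (P*)(i) of Ghosh and Thoresen (2016), half the smallest signal is a level.

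\bigskip\noindent\textbf{Assumptions on the estimator:}
A sequence $(\hat\beta,\hat\eta)$ is called a \emph{proper MPLE} if
\begin{itemize}
\item[(E1)] $\|\hat\beta-\beta_0\|+\|\hat\eta-\eta_0\|\to0$ in probability;
\item[(E2)] with probability tending to one, it is a local minimizer of (\ref{EQ:Q}) with $\hat\beta_j=0$ for $j\notin S$ and $|\hat\beta_j|\ge t_n$ for $j\in S$, where $t_n$ is a level of $P$.
\end{itemize}

When zero is a level, a proper MPLE may miss any number of active covariates. Our first theorem compares it with the efficient score statistic
\[
\Delta_n=\frac{1}{2\sqrt n}\,\cI^{-1}\Big(\xi^TV_0^{-1}G_kV_0^{-1}\xi-\tr(V_0^{-1}G_k)\Big)_{k\le d}.
\]
By (A1), (A3) and Lyapunov's theorem, $\Delta_n$ converges in law to $N_d(0,\cI^{-1})$.

\begin{theorem}[Expansion]\label{THM:expansion}
Assume (A1)--(A4). For any penalty and any proper MPLE there are non-random numbers $\rho_n,\gamma_n\ge0$, with $\rho_n\to0$ and $\gamma_n=O(s/n)$, such that
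\begin{equation}\label{EQ:expansion}
\hat\eta-\eta_0=\frac{\Delta_n}{\sqrt n}+(\rho_n-2\gamma_n)\,\kappa-\gamma_n^2\,\{w+o(1)\}+o_P(n^{-1/2}).
\end{equation}
The $o(1)$ term is non-random, and $\|\Sigma_S^{1/2}(\hat\beta_S-\beta_{0S})\|=\sqrt{\rho_n}+O_P(n^{-1/2})$.
\end{theorem}

Thus $\rho_n$ is the squared prediction error of $\hat\beta$, while $J\gamma_n$ plays the part of the degrees of freedom of the fit. Note that $\rho_n$ may tend to zero arbitrarily slowly, and yet (\ref{EQ:expansion}) contains no separate term of order $\rho_n^2$ or $\rho_n\gamma_n$.

\subsection{Limits that Hold for Every Penalty}

The oracle property has three parts. We say that $\hat\beta$ is \emph{selection consistent} if its support equals $S$ with probability tending to one. It has the \emph{oracle law} if
\[
\sqrt J\,\alpha^T\Sigma_S^{1/2}(\hat\beta_S-\beta_{0S})\to N(0,1)
\]
in law for every non-random sequence of unit vectors $\alpha\in\mathbb{R}^s$. For a fixed $\ell\in\mathbb{R}^d$, we call $\ell^T\hat\eta$ \emph{efficient} if $\sqrt n\,\ell^T(\hat\eta-\eta_0)\to N(0,\ell^T\cI^{-1}\ell)$ in law. The next theorem shows exactly when these parts are compatible.

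\begin{theorem}[Sparsity limits]\label{THM:limits}
Assume (A1)--(A4), and consider any penalty and any proper MPLE.
\begin{itemize}
\item[(i)] Let $\ell^T\kappa\ne0$, and suppose that $\hat\beta$ has the oracle law. Then $\rho_n\sim s/J$ and $\gamma_n\ge\{1-o(1)\}s/J$, and $\ell^T\hat\eta$ is efficient if and only if $s=o(n^{1/2})$.
\item[(ii)] Let $\ell^T\kappa=0$. Then $\ell^T\hat\eta$ is efficient whenever $s=o(n^{3/4})$.
\item[(iii)] Let $\ell^T\kappa=0$ and $\ell^Tw\ne0$, and suppose that $\hat\beta$ is selection consistent. Then $\gamma_n\asymp s/n$, and $\ell^T\hat\eta$ is efficient only if $s=o(n^{3/4})$.
\end{itemize}
If $s/n^{1/2}\to\infty$ in (i), or $s/n^{3/4}\to\infty$ in (iii), then $\sqrt n\,|\ell^T(\hat\eta-\eta_0)|\to\infty$ in probability.
\end{theorem}

Extra shrinkage increases $\rho_n$ and so works against the term $-2\gamma_n\kappa$. By part (i), it cannot cancel that term without destroying the oracle law of $\hat\beta$. The bias in part (iii) lies outside the direction $\kappa$, and no amount of shrinkage removes it as long as the active covariates are selected.

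\subsection{Attainment of the Limits}

It remains to show that proper MPLEs exist over the whole range of $s$.

\begin{theorem}[Existence]\label{THM:existence}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] Let $P$ be the SCAD penalty with fixed $a$, with $n\lambda\ge\sqrt{3J\log p}$ and $\min_{j\in S}|\beta_{0j}|/\lambda\to\infty$. Then there is a proper MPLE that is selection consistent and has the oracle law. It satisfies (\ref{EQ:expansion}) with $\rho_n\sim\gamma_n\sim s/J$.
\item[(ii)] Let zero be a level of $P$ with $\omega_n=0$. Suppose that, for a fixed $\tau\in(0,1]$,
\[
\max_{j\notin S}\|\Sigma_S^{-1}\Sigma_{Sj}\|_1\le1-\tau,\qquad
\tau P'(0+)\ge\sqrt{3J\log p},\qquad \sqrt s\,P'(0+)=o(n).
\]
Then a proper MPLE exists, whatever the sizes of the non-zero coefficients.
\end{itemize}
\end{theorem}

The first condition in (ii) is an irrepresentable condition (Wainwright, 2009), and the other two can be met when $s\log p=o(n)$. Under these conditions every contrast orthogonal to $\kappa$ is estimated efficiently for $s=o(n^{3/4})$, even if the signals are too weak to be selected.

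\section{Illustrations}\label{SEC:examples}

\subsection{Covariates that Vary Independently within Groups}

When $K=I_n$ we have $\kappa=(1,0,\ldots,0)^T$, so the first-order bias falls on $\hat\sigma^2$ alone. The following proposition shows that the second-order bias always reaches $\hat\theta$, for balanced and unbalanced groups and with or without random slopes. We call $\hat\theta$ efficient if all its linear combinations are efficient.

\begin{proposition}\label{PROP:iid}
Assume (A1)--(A4) with $K=I_n$, and write $w=(w_1,w_\theta)$. Then $w_\theta\ne0$, and $\theta_0w_\theta<0$ if $\theta$ is scalar. Consequently, for any penalty and any proper MPLE:
\begin{enumerate}
\item if $\hat\beta$ has the oracle law, $\hat\sigma^2$ is efficient if and only if $s=o(n^{1/2})$;
\item if $\hat\beta$ is selection consistent, $\hat\theta$ is efficient if and only if $s=o(n^{3/4})$.
\end{enumerate}
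\end{proposition}

For example, take groups of equal size $m\ge2$ and a random intercept of variance $\theta$. Then $V_0^{-1}$ lies in the span of the $G_k$, and
\[
w_\theta=-\frac{\theta_0}{\sigma_0^2(\sigma_0^2+m\theta_0)},\qquad
\frac Jn=\frac{\sigma_0^2+(m-1)\theta_0}{\sigma_0^2(\sigma_0^2+m\theta_0)}.
\]
If $s/n^{3/4}\to x<\infty$, the SCAD estimator of Theorem \ref{THM:existence}(i) satisfies
\[
\sqrt n(\hat\theta-\theta_0)\to N\left(x^2\,\frac{\theta_0\sigma_0^2(\sigma_0^2+m\theta_0)}{\{\sigma_0^2+(m-1)\theta_0\}^2},\ (\cI^{-1})_{22}\right)
\]
in law. Maximum likelihood is usually expected to underestimate variance components. Here the bias that ends the oracle property of $\hat\theta$ is upward.

\subsection{Covariates that are Constant within Groups}

Baseline measurements, such as the gene expressions analyzed by Ghosh and Thoresen (2016), take one value per subject. In the random intercept model this corresponds to $\kappa=(0,1)^T$, and the two components exchange roles. The SCAD estimate of the intercept variance now has a downward bias $\{1+o(1)\}s/J$ and is efficient only for $s=o(n^{1/2})$. The estimate of $\sigma^2$ is efficient at least for $s=o(n^{3/4})$.

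\section{Discussion and Concluding Remarks}\label{SEC:conclusion}

We have found how many active covariates each part of the oracle property can bear, for proper MPLEs under (A1)--(A4). With SCAD and strong signals, selection and the oracle law of the fixed effects hold for all $s=o(n)$. Contrasts of the variance components stop being efficient at $s\asymp n^{1/2}$ or at $s\asymp n^{3/4}$, as described in Theorem \ref{THM:limits}, and changing the penalty does not help.

These are limits of simultaneous penalized likelihood, and not minimax bounds over all estimators. Suppose that $\tilde\beta$ is computed from some of the groups. Given $\tilde\beta$, the residuals of the other groups are exactly normal with variance parameter $\eta_0+\|\Sigma^{1/2}(\tilde\beta-\beta_0)\|^2\kappa$, so contrasts orthogonal to $\kappa$ are not affected at all. The term $\gamma_n^2w$ is thus a cost of estimating $\beta$ and $\eta$ from the same observations.

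We have not treated local minimizers with false positives, growing group sizes, or non-Gaussian covariates, including non-random columns such as an intercept. It would be interesting to know how much of (\ref{EQ:expansion}) survives in those cases.

\appendix
\section{Appendix: Proofs}

Throughout, $c$ and $C$ are positive constants and $n$ is large. We use three standard facts about a standard normal vector $z$ and an $L$-Lipschitz function $f$ (see Boucheron, Lugosi and Massart, 2013, for the last two):
\begin{itemize}
\item Stein's identity, $E[z_if]=E[\partial_if]$;
\item Poincar\'e's inequality, $\Var f\le E\|\nabla f\|^2$;
\item concentration, $\Pr(|f-Ef|>t)\le2\exp\{-t^2/(2L^2)\}$.
\end{itemize}

Write $X_S=A\Sigma_S^{1/2}$ and $A=K^{1/2}U$, where $U$ is an $n\times s$ standard normal matrix independent of the standard normal vector $\zeta=V_0^{-1/2}\xi$. For non-random $B$ with $\|B\|=O(1)$ and fixed $\delta>0$,
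\begin{equation}\label{EQ:basic}
E\|A^TB\xi\|^2\le Csn,\qquad \Pr\{\|U^TBU-\tr(B)I_s\|>\delta n\}\le e^{-cn}.
\end{equation}
The first bound is a direct computation. The second, for symmetric $B$, follows from the Hanson--Wright inequality and a $1/4$-net of the sphere (Vershynin, 2018), since $s=o(n)$.

\subsection{A Lemma for Smooth Penalties}

Let $R=R_n$ be a non-random smooth function on $\mathbb{R}^s$ such that, for a fixed $\mu<1$ and some non-random $h^\circ=h_n^\circ$,
\begin{equation}\label{EQ:R}
\nabla^2R\succeq-\mu JI_s,\qquad \|h^\circ\|+n^{-1}\|\nabla R(h^\circ)\|\to0 .
\end{equation}
Put $V=V(\eta)$, $\Omega=V^{-1}$ and $\Omega_0=V_0^{-1}$. Let $h=h(\eta)$ minimize
\begin{equation}\label{EQ:inner}
\tfrac12(\xi-Ah)^T\Omega(\xi-Ah)+R(h),
\end{equation}
and define
\begin{align*}
u&=\Omega(\xi-Ah), & M&=\{A^T\Omega A+\nabla^2R(h)\}^{-1},\\
D&=\Omega-\Omega AMA^T\Omega, & F_k(\eta)&=u^TG_ku-\tr(\Omega G_k).
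\end{align*}
The likelihood equations for $\eta$ are $F(\eta)=0$.

These quantities are used only on a set of high probability, which we describe by a cutoff $\chi\in[0,1]$. Fix $\mu<\mu_1<\mu_2<1$ and consider the three variables
\[
\|\zeta\|/\sqrt n,\qquad \|U\|/\sqrt n,\qquad \{\lambda_{\min}(A^T\Omega_0A)/J\}^{1/2}.
\]
Let $\chi$ be a product of piecewise linear functions of them. It equals one when the first two are at most $2$ and the third is at least $\sqrt{\mu_2}$. It vanishes unless the first two are at most $3$ and the third is at least $\sqrt{\mu_1}$. Then $\chi$ is $Cn^{-1/2}$-Lipschitz in $(\zeta,U)$, and $\Pr(\chi\ne1)\le e^{-cn}$. We write $\bE f=E[\chi f]$, and statements in probability are made on the event $\chi=1$.

Choose a fixed closed ball $\mathcal N$ around $\eta_0$, inside the parameter set, so small that $A^T\Omega A-\mu JI_s\succeq cnI_s$ on the support of $\chi$ for all $\eta\in\mathcal N$. There (\ref{EQ:inner}) is strongly convex with modulus $cn$, and $h$ is a smooth function of $(\zeta,U,\eta)$. This uses only the first part of (\ref{EQ:R}). The second part, applied to the gradient of (\ref{EQ:inner}) at $h^\circ$, bounds $h$. On the support of $\chi$ and uniformly on $\mathcal N$, we obtain
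\begin{equation}\label{EQ:bounds}
\begin{gathered}
\|h\|\le Cn^{-1}\|A^T\Omega\xi\|+o(1)\le C,\qquad \|A\|+\|\xi\|+\|u\|\le C\sqrt n,\\
0\prec M\preceq Cn^{-1}I_s,\qquad \|D\|\le C .
\end{gathered}
\end{equation}
Define $\rho(\eta)=\bE\|h\|^2$ and $\gamma(\eta)=\bE\tr M$. Both are continuous on $\mathcal N$. By (\ref{EQ:basic}) and (\ref{EQ:bounds}), $\sup_{\mathcal N}\rho\to0$ and $\sup_{\mathcal N}\gamma\le Cs/n$.

Let a dot denote the derivative in any direction of $(\zeta,U,\eta)$. Differentiating the equations $A^Tu=\nabla R(h)$ and $Vu+Ah=\xi$ gives
\begin{equation}\label{EQ:deriv}
\dot h=M(\dot A^Tu+A^T\Omega x),\qquad \dot u=Dx-\Omega AM\dot A^Tu,\qquad x=\dot\xi-\dot Ah-\dot Vu .
\end{equation}
Hence $\chi h$ and $\chi\|h\|^2$ are $Cn^{-1/2}$-Lipschitz in $(\zeta,U)$. For bounded $B$, the functions $\chi\,\xi^TBu$ and $\chi\,u^TBu$ are $C\sqrt n$-Lipschitz. None of the constants depends on an upper bound for $\nabla^2R$.

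\begin{lemma}\label{LEM:smooth}
Assume (A1)--(A4) and (\ref{EQ:R}). There is a non-random sequence $\eta^*\to\eta_0$ with the following properties, where $\rho_n=\rho(\eta^*)$ and $\gamma_n=\gamma(\eta^*)$.
\begin{itemize}
\item[(a)] $\eta^*=\eta_0+(\rho_n-2\gamma_n)\kappa-\gamma_n^2\{w+o(1)\}$.
\item[(b)] $F(\eta^*)=2\sqrt n\,\cI\Delta_n+o_P(\sqrt n)$.
\item[(c)] For every $\delta_n\to0$, uniformly on $\|\eta-\eta_0\|\le\delta_n$,
\[
\partial F/\partial\eta=-2n\{\cI+o_P(1)\},\qquad \|h\|+\|\partial h/\partial\eta\|=o_P(1).
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
\emph{Step 1: the mean of $F$.} Fix $\eta\in\mathcal N$ and put $W=V+\gamma K$. Let $B$ range over non-random, not necessarily symmetric matrices of bounded norm. We write $\simeq$ for equality up to $o(\sqrt n)$, uniformly on $\mathcal N$. Terms containing $\nabla\chi$ are exponentially small, because they are polynomially bounded and vanish almost everywhere on $\{\chi=1\}$.

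For $f=\xi$ or $f=u$, we apply Stein's identity to
\[
f^TBAh=\sum_{i,j}U_{ij}(K^{1/2}B^Tf)_ih_j .
\]
Taking $\dot A=K^{1/2}e_ie_j^T$ in (\ref{EQ:deriv}), with $e_i$ and $e_j$ coordinate vectors, gives
\begin{align*}
\sum_{i,j}(K^{1/2}B^Tf)_i\frac{\partial h_j}{\partial U_{ij}}&=\tr(M)\,f^TBKu-h^TMA^T\Omega KB^Tf,\\
\sum_{i,j}h_j\frac{\partial(K^{1/2}B^Tu)_i}{\partial U_{ij}}&=-\|h\|^2\tr(DBK)-u^TKB^T\Omega AMh .
\end{align*}
The last term of each line is $O(1)$ by (\ref{EQ:bounds}).

The expectations of the two remaining products factorize up to $O(s/\sqrt n)=o(\sqrt n)$. In the first product, $0\le\tr M\le Cs/n$, and $\chi f^TBKu$ has standard deviation $O(\sqrt n)$. In the second, $\chi\|h\|^2$ has standard deviation $O(n^{-1/2})$, and $\tr(DBK)=\tr(\Omega BK)+O(s)$ because $D-\Omega$ has rank at most $s$. Therefore
\begin{align}
\bE[\xi^TBAh]&\simeq\gamma\,\bE[\xi^TBKu],\label{EQ:S1}\\
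\bE[u^TBAh]&\simeq\gamma\,\bE[u^TBKu]-\rho\,\bE\tr(DBK).\label{EQ:S2}
\end{align}

Since $Ah=\xi-Vu$, relation (\ref{EQ:S1}) reads $\bE[\xi^TBWu]\simeq\tr(BV_0)$. Replacing $B$ by $BW^{-1}$, we get
\[
\bE[\xi^TBu]\simeq\tr(V_0BW^{-1}).
\]
Stein's identity in $\zeta$ also gives $\bE[\xi^TBu]\simeq\bE\tr(V_0BD)$. As $B$ is arbitrary, it follows that
\[
\bE\tr(DB)\simeq\tr(W^{-1}B).
\]
Inserting the last two displays and $Ah=\xi-Vu$ into (\ref{EQ:S2}) yields
\[
\bE[u^TBWu]\simeq\tr\{W^{-1}B(V_0+\rho K)\}.
\]
Now take $B=G_kW^{-1}$ and use the identity $\Omega=W^{-1}(V+2\gamma K+\gamma^2K\Omega K)W^{-1}$. This gives
\begin{equation}\label{EQ:meanF}
\bE F_k(\eta)\simeq\tr\Big[W^{-1}G_kW^{-1}\big\{V_0-V+(\rho-2\gamma)K-\gamma^2K\Omega K\big\}\Big].
\end{equation}

\emph{Step 2: the point $\eta^*$.} Let $V(w_n(\eta))$ be the projection of $K\Omega K$ on the span of the $G_k$ in the inner product $\tr(W^{-1}BW^{-1}B')/(2n)$. This inner product is uniformly equivalent to $\langle\cdot,\cdot\rangle$, so $w_n(\eta)$ is continuous and bounded on $\mathcal N$ by (A3). For large $n$ the map
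\[
\eta\mapsto\eta_0+\{\rho(\eta)-2\gamma(\eta)\}\kappa-\gamma(\eta)^2w_n(\eta)
\]
sends $\mathcal N$ continuously into itself. By Brouwer's theorem it has a fixed point $\eta^*$. Clearly $\eta^*\to\eta_0$, and hence $w_n(\eta^*)\to w$. This proves (a).

At $\eta^*$ the matrix in braces in (\ref{EQ:meanF}) equals $\gamma_n^2\{V(w_n(\eta^*))-K\Omega K\}$, which is orthogonal to every $G_k$ in this inner product. Thus $\bE F(\eta^*)=o(\sqrt n)$.

\emph{Step 3: the fluctuation of $F$.} Put $v_k=A^T\Omega G_ku$, so that
\begin{equation}\label{EQ:v}
\|v_k\|\le\|A^T\Omega G_k\Omega\xi\|+Cn\|h\|.
\end{equation}
At $\eta=\eta^*$ let $\Phi=u^TG_ku-\xi^T\Omega G_k\Omega\xi$. By (\ref{EQ:deriv}), its derivative in $(\zeta,U)$ is given by
\[
\tfrac12\dot\Phi=-(\Omega G_k\Omega Ah+\Omega AMv_k)^T\dot\xi-(DG_ku)^T\dot Ah-(Mv_k)^T\dot A^Tu .
\]
So $\|\nabla\Phi\|\le C\sqrt n\|h\|+C\|v_k\|/\sqrt n$. Poincar\'e's inequality, (\ref{EQ:basic}) and (\ref{EQ:v}) give
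\[
\Var(\chi\Phi)\le C(n\rho_n+s)=o(n).
\]
Hence $F_k(\eta^*)-\bE F_k(\eta^*)$ equals the centered version of $\xi^T\Omega G_k\Omega\xi$ up to $o_P(\sqrt n)$. Replacing $\Omega$ by $\Omega_0$ changes this centered form by a variable of variance $O(n\|\eta^*-\eta_0\|^2)=o(n)$. Together with Step 2, this proves (b).

\emph{Step 4: the derivatives in $\eta$.} On the ball in (c) we have $\|\Omega-\Omega_0\|\to0$ uniformly. By (\ref{EQ:basic}), (\ref{EQ:bounds}) and (\ref{EQ:v}), uniformly on that ball,
\[
\|h\|=o_P(1),\qquad \|u-\Omega_0\xi\|=o_P(\sqrt n),\qquad \|v_k\|=o_P(n).
\]
From (\ref{EQ:deriv}), $\partial h/\partial\eta_l=-Mv_l=o_P(1)$ and $\partial u/\partial\eta_l=-DG_lu$. Therefore
\begin{align*}
\partial F_k/\partial\eta_l&=-2u^TG_k\Omega G_lu+2v_k^TMv_l+\tr(\Omega G_k\Omega G_l)\\
&=-2\xi^T\Omega_0G_k\Omega_0G_l\Omega_0\xi+\tr(\Omega_0G_k\Omega_0G_l)+o_P(n).
\end{align*}
The quadratic form in $\xi$ has mean $\tr(\Omega_0G_k\Omega_0G_l)=2n(\cI_n)_{kl}$ and variance $O(n)$. This proves (c). \hfill$\square$

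\subsection{Proof of Theorem \ref{THM:expansion}}\label{APP:expansion}

We first replace $P$ by a smooth penalty. For $t\ge0$ let
\[
\psi(t)=\inf_{x>0}\{P'(\max(t,t_n)+x)+\nu_nx\},\qquad \Lambda=\psi(0).
\]
The function $\psi$ is finite, non-negative, non-increasing and $\nu_n$-Lipschitz. By (\ref{EQ:level}),
\begin{equation}\label{EQ:psi}
0\le P'(t)-\psi(t)\le\omega_n\qquad\text{for all positive } t\ge t_n .
\end{equation}
Put $\phi(b)=\int_0^{|b|}\psi(t)\,dt$. Then $\phi$ is $\Lambda$-Lipschitz and concave on each half-line, and $\phi(b)+\nu_nb^2/2$ is convex on $\mathbb{R}$.

Choose $r\in(0,1/n]$ with $s\Lambda r\le1/n$. Let $\phi_r$ be the convolution of $\phi$ with a smooth probability density on $[-r,r]$. Then $\phi_r''\ge-\nu_n$ everywhere, and $\phi_r''\le0$ outside $[-r,r]$. Define
\[
R(h)=\sum_{j\in S}\phi_r\big(\beta_{0j}+(\Sigma_S^{-1/2}h)_j\big),
\]
and let $R_0$ be the same sum with $\phi$ in place of $\phi_r$. The function $R$ satisfies the first part of (\ref{EQ:R}), and $|R-R_0|\le1/n$.

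Put $\hat h=\Sigma_S^{1/2}(\hat\beta_S-\beta_{0S})$, $\hat\Omega=V(\hat\eta)^{-1}$ and $\hat u=\hat\Omega(\xi-A\hat h)$. With probability tending to one, $\chi=1$, $\hat\eta$ is interior to $\mathcal N$, and (E2) holds. The first-order conditions are then
\begin{equation}\label{EQ:KKT}
\hat u^TG_k\hat u=\tr(\hat\Omega G_k)\ \ (k\le d),\qquad X_j^T\hat u=P'(|\hat\beta_j|)\operatorname{sgn}(\hat\beta_j)\ \ \text{if }\hat\beta_j\ne0 .
\end{equation}
If $\hat\beta_j=0$ for some $j\in S$, then $t_n=0$ and $|X_j^T\hat u|\le P'(0+)\le\Lambda+\omega_n$.

By (\ref{EQ:psi}), the function (\ref{EQ:inner}) at $\eta=\hat\eta$, with $R_0$ in place of $R$, has a subgradient at $\hat h$ of norm at most $C\sqrt s\,\omega_n=o(\sqrt n)$. It is strongly convex with modulus $cn$, so $\hat h$ is within $o(n^{-1/2})$ of its minimizer. Passing from $R_0$ to $R$ moves the minimizer by at most $C/n$. Hence $\|\hat u-u(\hat\eta)\|=o(1)$, and (\ref{EQ:KKT}) gives
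\begin{equation}\label{EQ:approx}
\|\hat h-h(\hat\eta)\|=o(n^{-1/2}),\qquad F(\hat\eta)=o(\sqrt n).
\end{equation}

By (E1) and (\ref{EQ:basic}), we have $h(\hat\eta)=o_P(1)$ and $\nabla R(h(\hat\eta))=A^Tu(\hat\eta)=o_P(n)$. The second part of (\ref{EQ:R}) therefore holds if we take $h^\circ$ to be the value of $h(\hat\eta)$ at a suitable sample point. So Lemma \ref{LEM:smooth} applies.

Choose $\delta_n\to0$ so slowly that $\hat\eta$ and $\eta^*$ lie within $\delta_n$ of $\eta_0$ with probability tending to one. Write $h^*=h(\eta^*)$. Integrating part (c) along the segment from $\eta^*$ to $\hat\eta$, and using part (b) and (\ref{EQ:approx}), we get
\begin{equation}\label{EQ:transfer}
\hat\eta-\eta^*=n^{-1/2}\Delta_n+o_P(n^{-1/2}),\qquad \|\hat h-h^*\|=o_P(n^{-1/2}).
\end{equation}
With part (a) this is (\ref{EQ:expansion}). Finally, $\chi\|h^*\|$ has variance $O(1/n)$ and second moment $\rho_n+O(e^{-cn})$. Hence $\|\hat h\|=\sqrt{\rho_n}+O_P(n^{-1/2})$. \hfill$\square$

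\subsection{Proof of Theorem \ref{THM:limits}}

We keep the notation above and evaluate $\Omega$ and $M$ at $\eta^*$. Let $\beta^*=\beta_{0S}+\Sigma_S^{-1/2}h^*$, and let $T$ be the number of $j\in S$ with $|\beta_j^*|>r$.

The form $\nabla^2R(h^*)$ is non-positive on the $T$-dimensional space spanned by the vectors $\Sigma_S^{1/2}e_j$ with $|\beta_j^*|>r$. Thus the positive definite matrix $M^{-1}$ has at least $T$ eigenvalues that do not exceed $\|A^T\Omega A\|$, and $\tr M\ge T/\|A^T\Omega A\|$. By (\ref{EQ:basic}), $\|A^T\Omega A\|=J\{1+o_P(1)\}$. Therefore
\begin{equation}\label{EQ:df}
\gamma_n\ge\bE T/J-o(s/n).
\end{equation}

\emph{Part (i).} By (\ref{EQ:transfer}) and the oracle law, $\sqrt J\chi\,\alpha^Th^*$ converges in law to $N(0,1)$ for every sequence of unit vectors $\alpha$. These variables are $C$-Lipschitz functions of $(\zeta,U)$. Being tight, they have bounded means, and by concentration their squares are uniformly integrable. So their second moments tend to one. The convergence is uniform in $\alpha$, because it holds along every sequence. Summing over an orthonormal basis gives $\rho_n\sim s/J$.

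Next take $\alpha$ proportional to $\Sigma_S^{-1/2}e_j$. The limit law is continuous and $r\sqrt J\to0$, so
\[
\max_{j\in S}\Pr(\chi=1,\ |\beta_j^*|\le r)\to0 .
\]
Hence $\bE T\sim s$, and (\ref{EQ:df}) gives $\gamma_n\ge\{1-o(1)\}s/J$. It follows that $2\gamma_n-\rho_n\asymp s/n$, while $\gamma_n^2=o(s/n)$. By (\ref{EQ:expansion}), $\sqrt n\,\ell^T(\hat\eta-\eta_0)$ equals $\ell^T\Delta_n+o_P(1)$ plus a non-random term of exact order $s/\sqrt n$. This proves all the claims for case (i).

\emph{Part (ii).} Now the non-random term is $-\sqrt n\,\gamma_n^2\{\ell^Tw+o(1)\}=O(s^2/n^{3/2})$.

\emph{Part (iii).} By the same formula, it is enough to show that $\liminf n\gamma_n/s>0$. Suppose instead that $\gamma_n=o(s/n)$ along a subsequence. Then $T=o_P(s)$ by (\ref{EQ:df}).

By (\ref{EQ:deriv}), the squared Frobenius norm of the Jacobian of $h^*$ in $(\zeta,U)$ is at most $Cn\tr(M^2)\le C\tr M$. Put $\bar h=\bE h^*$. Poincar\'e's inequality gives
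\[
E\|\chi h^*-\bar h\|^2\le C\gamma_n+O(e^{-cn})=o(s/n).
\]
Let $g=X_S^T\Omega(\xi-A\bar h)$. Using (\ref{EQ:transfer}) and $s\to\infty$, we find
\begin{equation}\label{EQ:g}
\|X_S^T\hat u-g\|\le Cn\|\hat\eta-\eta^*\|+Cn\|\hat h-\bar h\|=o_P(\sqrt{sn}).
\end{equation}

Consider the $s-T$ indices with $|\beta_j^*|\le r$. By (\ref{EQ:transfer}), $|\hat\beta_j|=o_P(n^{-1/2})$ uniformly over them, and $\hat\beta_j\ne0$ by selection consistency. So (\ref{EQ:psi}) and (\ref{EQ:KKT}) give
\[
\big||X_j^T\hat u|-\Lambda\big|\le\omega_n+\nu_n|\hat\beta_j|=o_P(\sqrt n)
\]
uniformly over these indices. Combine this with (\ref{EQ:g}). For every fixed $\delta>0$, all but $o_P(s)$ of the coordinates $g_j$ lie within $\delta\sqrt n$ of $\Lambda$ or of $-\Lambda$.

On the other hand, given $U$, each $g_j$ is normal with variance $X_j^T\Omega V_0\Omega X_j$. By (\ref{EQ:basic}), these variances are all at least $cn$ with probability tending to one. The expected proportion of such coordinates is therefore at most $C\delta+o(1)$. This is a contradiction for small $\delta$. \hfill$\square$

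\subsection{Proof of Theorem \ref{THM:existence}}

We construct a local minimizer on $S$ and then check the other coordinates, as in Wainwright (2009) and Fan and Lv (2011). In case (i), take $R=R_0=0$; this is the construction of Section \ref{APP:expansion} with $t_n=a\lambda$. In case (ii), take $R$ and $R_0$ from that section with $t_n=0$, so that $\phi(b)=P(|b|)$. In both cases (\ref{EQ:R}) holds with $h^\circ=0$, since in case (ii) $\|\nabla R(0)\|\le C\sqrt sP'(0+)=o(n)$.

Let $L(\eta)$ be $\frac12\log|V(\eta)|$ plus the minimum of (\ref{EQ:inner}), so that $\nabla L=-F/2$. By Lemma \ref{LEM:smooth}(b) and (c), with probability tending to one,
\[
L(\eta)\ge L(\eta^*)+c\sqrt n\qquad\text{whenever }\|\eta-\eta^*\|=n^{-1/4}.
\]
Replacing $R$ by $R_0$ changes $L$ by at most $1/n$. Hence the objective with penalty $R_0$ has a local minimizer $(\hat h,\hat\eta)$ with $\|\hat\eta-\eta^*\|<n^{-1/4}$, which we choose as a function of $(X_S,\xi)$ only. It satisfies (\ref{EQ:approx}) by the argument given there. By Lemma \ref{LEM:smooth} it is therefore consistent and satisfies (\ref{EQ:transfer}). Put $\hat\beta_S=\beta_{0S}+\Sigma_S^{-1/2}\hat h$ and $\hat\beta_j=0$ for $j\notin S$.

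In case (i), $M=(A^T\Omega A)^{-1}$ and $h^*=MA^T\Omega\xi$. By (\ref{EQ:basic}), $JM\to I_s$ in probability in operator norm. Given $U$, the vector $\sqrt J\,h^*$ is centered normal, and its covariance tends to $I_s$ in the same sense. With (\ref{EQ:transfer}) this gives the oracle law, and also
\[
\max_{j\in S}|\hat\beta_j-\beta_{0j}|=O_P(\sqrt{\log s/n})=O_P(\lambda).
\]
So with probability tending to one, $|\hat\beta_j|>a\lambda$ for all $j\in S$, and SCAD is constant in that range. In both cases, then, $(\hat\beta,\hat\eta)$ is a local minimizer of $Q$ among vectors supported on $S$.

For $j\notin S$ write
\[
X_j=X_S\Sigma_S^{-1}\Sigma_{Sj}+\varsigma_jK^{1/2}z_j ,
\]
where $0\le\varsigma_j\le1$ and $z_j$ is standard normal and independent of $(X_S,\xi)$. Since $K$ lies in the span of the $G_k$, (\ref{EQ:KKT}) gives $\hat u^TK\hat u=\tr(\hat\Omega K)=J\{1+o_P(1)\}$. By a union bound,
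\[
\max_{j\notin S}|z_j^TK^{1/2}\hat u|<\sqrt{3J\log p}
\]
with probability tending to one. In case (i) we have $X_S^T\hat u=0$, and in case (ii) $\|X_S^T\hat u\|_\infty\le P'(0+)$. In both cases the assumptions give $\max_{j\notin S}|X_j^T\hat u|<P'(0+)$.

By continuity, near $(\hat\beta,\hat\eta)$ the derivatives of the log-likelihood in the coordinates $j\notin S$ are bounded by a number smaller than $P'(0+)$. In a small neighborhood, setting these coordinates to zero therefore does not increase $Q$. Thus $(\hat\beta,\hat\eta)$ is a local minimizer over all parameters, and it is a proper MPLE.

Finally, in case (i), $\gamma_n=\bE\tr M\sim s/J$ by bounded convergence, and $\rho_n\sim s/J$ by Theorem \ref{THM:limits}(i). \hfill$\square$

\subsection{Proof of Proposition \ref{PROP:iid}}

Both $I_n=V(\kappa)$ and $V_0=V(\eta_0)$ lie in the span of the $G_k$, and $V(w_n)$ is the projection of $V_0^{-1}$ on that span. Therefore
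\begin{equation}\label{EQ:det}
(\kappa,\eta_0)^T\,\cI_n\,(\kappa,w_n)=\frac1{2n}
\begin{pmatrix}\tr V_0^{-2}&\tr V_0^{-3}\\ \tr V_0^{-1}&\tr V_0^{-2}\end{pmatrix}.
\end{equation}
Let $x_1,\ldots,x_n$ be the eigenvalues of $V_0$, with mean $\bar x$. They are bounded away from $0$ and $\infty$. The determinant of (\ref{EQ:det}) is
\[
-\frac1{8n^2}\sum_{i,j}\frac{(x_i-x_j)^2}{x_i^3x_j^3}\le-\frac cn\tr\{V(\eta_0-\bar x\kappa)^2\}\le-c'\|\theta_0\|^2
\]
for some $c'>0$, where the last step uses (A3). By (A1), $\theta_0\ne0$. Hence $\kappa$ and $w$ are linearly independent, that is, $w_\theta\ne0$. If $d=2$, the limit of the determinant is $\theta_0w_\theta\det\cI$, so $\theta_0w_\theta<0$.

Statement 1 is Theorem \ref{THM:limits}(i) with $\ell=\kappa$. Statement 2 follows from part (ii) of that theorem and from part (iii) with $\ell=(0,w_\theta)$. \hfill$\square$

\begin{thebibliography}{99}

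\bibitem{B23} Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. \emph{Information and Inference}, 12.

\bibitem{BS22} Bellec, P. C. and Shen, Y. (2022). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. \emph{Conference on Learning Theory}; arXiv:2107.05143.

\bibitem{BLM13} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem{EK13} El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proceedings of the National Academy of Sciences}, 110.

\bibitem{FL01} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 96.

\bibitem{FL11} Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Transactions on Information Theory}, 57.

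\bibitem{FL12} Fan, Y. and Li, R. (2012). Variable selection in linear mixed effects models. \emph{Annals of Statistics}, 40.

\bibitem{GT16} Ghosh, A. and Thoresen, M. (2016). Non-concave penalization in linear mixed-effects models and regularized selection of fixed effects. arXiv preprint, July 2016.

\bibitem{J96} Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. \emph{Annals of Statistics}, 24.

\bibitem{LR19} Law, M. and Ritov, Y. (2019). Estimating the random effect in big data mixed models. arXiv:1907.11958.

\bibitem{LCL22} Li, S., Cai, T. T. and Li, H. (2022). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. \emph{Journal of the American Statistical Association}, 117.

\bibitem{SBG11} Schelldorfer, J., B\"uhlmann, P. and van de Geer, S. (2011). Estimation for high-dimensional linear mixed-effects models using $\ell_1$-penalization. \emph{Scandinavian Journal of Statistics}, 38.

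\bibitem{TRB22} Tan, K., Romon, G. and Bellec, P. C. (2022). Noise covariance estimation in multi-task high-dimensional linear models. arXiv:2206.07256.

\bibitem{V18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{W09} Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55.

\end{thebibliography}

\end{document}
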